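# SHARP TRADEOFFS BETWEEN RELATIVE EFFICIENCY AND FALSE SELECTION IN NONPARAMETRIC QUANTILE-BASED ORDINAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to spend $T$ samples to find which of $k$ systems has the largest $p$th quantile. Shin, Broadie, and Zeevi (2016) gave a policy whose relative efficiency, a score of its sampling proportions, tends to one. We strengthen this to joint guarantees on the efficiency and the actual probability of false selection. When the quantiles lie inside the range of every system, one policy has efficiency $1-O(T^{-1/2})$ and a false selection probability that decays at any prescribed subexponential speed. Over the class of such systems with smooth positive densities, efficiency $r$ and a fraction $c$ of the best static error exponent can be guaranteed together if and only if $\max(r,c)+(k-1)c\le 1$. At each configuration in this class, we find the best exponent compatible with efficiency $r$ to first order as $r\uparrow1$. For $1/2\le r<1$, one procedure attains the best exponent at all these configurations if and only if $k=2$.

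## 1 INTRODUCTION

Suppose that several stochastic systems can be sampled one observation at a time, and that one of them must be chosen when a fixed budget runs out. If the concern is tail behavior, such as long delays or large losses, it is natural to rank the systems by a quantile.

Under fixed sampling proportions $\alpha$, the probability of false selection decays exponentially at a rate $\rho(\alpha)$, whose best value is $\rho^*$. Shin, Broadie, and Zeevi (2016), hereafter SBZ, score a dynamic policy by its relative efficiency $\rho(\alpha_T)/\rho^*$, where $\alpha_T$ is the vector of realized proportions. Their Theorem 1 states that, under two regularity assumptions, a plug-in policy has expected efficiency tending to one. It gives no speed of convergence. It also gives no bound on the probability of false selection, which is driven by rare sample paths where $\alpha_T$ can be far from its limit.

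Our objective is to supply both guarantees and to determine how far they can be combined. There are three main results.

First, a plug-in policy with a floor on the proportions satisfies finite-budget bounds on both criteria. We assume only that the best system is unique and $0<\rho^*<\infty$. With a vanishing floor, the policy is asymptotically optimal and its error probability is eventually below $e^{-a_T}$, for any prescribed $a_T=o(T)$. Under the overlap condition of SBZ, its efficiency is $1-O(T^{-1/2})$.

Second, over a nonparametric class of smooth configurations, we find exactly which pairs of guarantees on efficiency and error exponent are attainable. The floor policy attains all of them.

Third, at each configuration $F$ in this class, the best exponent compatible with a class-wide efficiency guarantee $r$ is $(1-r)J(F)(1+o(1))$ as $r\uparrow1$, with $J(F)$ explicit. For two systems and $1/2\le r<1$ we find it exactly, and the floor policy attains it at every such $F$.

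Closely related work concerns ranking and selection by means, where the static benchmark is due to Glynn and Juneja (2004). Wu and Zhou (2018) show that several budget allocation rules have subexponential error, and they restore exponential decay with a linear initial sample. Closest to us, Li and Wan (2026) show that tracking the optimal proportions forces a zero exponent for normal systems with unknown variances. They give a general weighted-divergence criterion for this phenomenon and analyze mixtures of tracking and equal allocation. The conflict between the two criteria, and reserved exploration as a remedy, are therefore known. What we add is the sharp tradeoff for quantiles, with converses that cover every procedure of a given efficiency, whether or not it tracks a target.

Qin (2022) asks whether one fixed-budget algorithm can have the best exponent at every instance. Degenne (2023) and Goldberger (2026) give negative answers for means. Wang et al. (2024) show that equal allocation is undominated for two Bernoulli systems. Our Theorem 4 answers the question for quantile procedures with guaranteed efficiency $r\in[1/2,1)$.

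For quantiles, the static rate function goes back to Pasupathy et al. (2010). Peng et al. (2021) and Shin et al. (2022) develop further policies aimed at optimal limiting proportions. Zhang and Ong (2021) bound the error of an elimination method under hazard rate conditions. To our knowledge, none of these works determines which error exponents are compatible with an efficiency guarantee.

Section 2 sets up the model, Section 3 states the policies and theorems, and Section 4 compares them with benchmarks. The proofs are in the Appendix.

## 2 FORMULATION

### 2.1 Model Primitives

Fix $k\ge2$ and $p\in(0,1)$. A *configuration* $F=(F_1,\dots,F_k)$ is a vector of distribution functions, with quantiles $\xi_j=\inf\{x:F_j(x)\ge p\}$. The best system is the one with the largest quantile. The configuration under study is labeled so that $\xi_1>\xi_2\ge\dots\ge\xi_k$. Each system supplies an i.i.d. stream of observations, and the streams are independent.

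A policy chooses the next system from past observations. It may use the budget $T$ and independent randomization. After stage $t$, let $N_{jt}$ be the number of samples from system $j$ and let $\alpha_{jt}=N_{jt}/t$. Let $\hat F_{jt}$ be the empirical distribution function and $\hat\xi_{jt}$ its $p$th quantile. Dropping the index $j$ gives the corresponding vector.

A *procedure* is a policy together with a selection rule, and $\mathrm{FS}_T$ is the event of false selection. Unless another rule is specified, the largest sample quantile is selected and, as in SBZ, $\mathrm{FS}_T=\{\hat\xi_{1T}<\max_{j\ne1}\hat\xi_{jT}\}$. Ties are thus not counted as errors. They have probability zero for continuous distributions.

Let $H_j=\{x:0<F_j(x)<1\}$. We call $F$ *overlapping* if all $k$ quantiles lie in the interior of every $H_j$. This is a standing assumption in SBZ.

Let $\mathcal S$ be the class of overlapping configurations, under any labeling, with a unique best system and with each $F_j$ having a density that is positive and continuously differentiable on $H_j$. These configurations satisfy assumptions (F1)–(F3) of SBZ.

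### 2.2 Large Deviations Preliminaries

Write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathrm{kl}(u,v)$ for its Bernoulli version. Put
$$d(u)=\mathrm{kl}(p,u),\quad d_-(u)=d(\min(u,p)),\quad d_+(u)=d(\max(u,p)),\quad I_j(x)=d(F_j(x)).$$
For $\alpha\in[0,\infty)^k$, with $0\cdot\infty=0$, define
$$G_{ij}(\alpha;F)=\inf_{x\in\mathbb R}\{\alpha_i d_-(F_i(x))+\alpha_j d_+(F_j(x))\},\qquad \rho(\alpha;F)=\max_i\min_{j\ne i}G_{ij}(\alpha;F).\tag{1}$$

If system 1 is uniquely best, taking $x=\xi_i$ gives $G_{i1}=0$ for $i\ne1$, so $\rho=\min_{j\ne1}G_{1j}$. In that case $\rho$ is nondecreasing, positively homogeneous, and superadditive in $\alpha$.

For continuous distributions, $G_{1j}$ is the infimum of $\alpha_1I_1+\alpha_jI_j$ over $[\xi_j,\xi_1]$, which is the formula of SBZ. With atoms the two formulas can differ. We use (1), which the next proposition shows to be the static exponent in all cases. Let $\psi(y)=(1+y)e^{-y}$, a decreasing function on $[0,\infty]$ with $\psi(\infty)=0$.

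**Proposition 1** (Error bound for dynamic policies) *Suppose the best system is unique. For every policy and every deterministic $n\in(0,\infty)^k$,*
$$\mathsf P(\mathrm{FS}_T,\ N_{jT}\ge n_j\text{ for all }j)\le(k-1)\,\psi(\rho(n)).$$
*For a static policy with positive proportions $\alpha$, $-T^{-1}\log\mathsf P(\mathrm{FS}_T)\to\rho(\alpha)$.*

Let $\Delta$ be the probability simplex and $\Delta_\eta=\{\alpha\in\Delta:\min_j\alpha_j\ge\eta\}$. Set $\rho^*=\sup_\Delta\rho$ and $\Gamma=\rho(1,\dots,1)\ge\rho^*$. For $F\in\mathcal S$, the function $\rho$ is continuous on $\Delta$, vanishes on its boundary, and has $0<\rho^*<\infty$.

### 2.3 Problem Formulation

We evaluate a procedure by its relative efficiency and its error exponent:
$$\mathscr R_T=\frac{\rho(\alpha_T)}{\rho^*},\qquad e(F)=\liminf_{T\to\infty}-\frac1T\log\mathsf P_F(\mathrm{FS}_T).$$
The corresponding upper limit is denoted by $\bar e(F)$.

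**Definition 1** (Guaranteed efficiency) For $r\in[0,1]$, a procedure is *$r$-efficient* if, for every $F\in\mathcal S$,
$$\mathsf P_F(\mathrm{FS}_T)\to0\quad\text{and}\quad\liminf_{T\to\infty}\mathsf E_F(\mathscr R_T)\ge r.$$

Any selection rule is allowed in this definition. A policy that is consistent and asymptotically optimal on $\mathcal S$ in the sense of SBZ is 1-efficient. We write $e_r^*(F)$ for the supremum of $e(F)$ over all $r$-efficient procedures.

## 3 PROPOSED POLICIES AND MAIN THEORETICAL RESULTS

### 3.1 A Floor Policy

The first policy maximizes the empirical rate function subject to a lower bound on each proportion. It follows its targets by the cumulative tracking rule of Garivier and Kaufmann (2016), who also keep their targets in a truncated simplex. Its parameter is a nonincreasing sequence of floors $\eta_t\in(0,1/k]$.

---
**Algorithm 1** (Floor policy)

Set $w_1=(1/k,\dots,1/k)$. For $t=1,\dots,T$:

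1. Sample a system $j$ that maximizes $\sum_{s\le t}w_{js}-N_{j,t-1}$.
2. If $t\in\{1,2,4,\dots\}$, set $w_{t+1}=\dots=w_{2t}$ equal to a maximizer of $\rho(\cdot;\hat F_t)$ over $\Delta_{\eta_t}$. Use $w_1$ instead if some system has not yet been sampled.

---

On $\Delta_{\eta_t}$, each function $\min_{j\ne i}G_{ij}(\cdot;\hat F_t)$ is a minimum of finitely many linear functions or is identically infinite. The whole run therefore needs $O(k\log T)$ linear programs and no density estimates.

Put $p_*=\min(p,1-p)$, $L(M)=e^{M/p_*}/p_*$, and $\bar\eta_T=T^{-1}\sum_{t\le T}\eta_{\lceil t/2\rceil}$.

**Theorem 1** (Performance of Algorithm 1) *Let $F$ be any configuration with a unique best system and $0<\rho^*<\infty$.*

*(a) If $\eta_TT>k$, then $N_{jT}\ge\eta_TT-k$ for all $j$, and*
$$\mathsf P(\mathrm{FS}_T)\le(k-1)\,\psi\big((\eta_TT-k)\Gamma\big),\tag{2}$$
$$\mathsf E(\mathscr R_T)\ge1-(k-1)\bar\eta_T-\frac{5k}{\eta_TT}-16\,L\!\left(\frac{\rho^*}{\eta_T}\right)\sqrt{\frac{\log(9k)}{\eta_TT\rho^*}}.\tag{3}$$

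*(b) If $\eta_t\to0$ and $\eta_t\log t\to\infty$, then $\mathsf E(\mathscr R_T)\to1$. If $F$ is also overlapping, then $1-\mathsf E(\mathscr R_T)=O(T^{-1/2})$, with a constant that may depend on $F$, $p$, and the floors.*

*(c) Given any nonnegative sequence $a_T=o(T)$, the floors in (b) can be chosen independently of $F$ so that $\mathsf P(\mathrm{FS}_T)\le e^{-a_T}$ for all $T\ge T_0(F)$.*

**Remark 1** (Relation to SBZ) Parts (a) and (b) give the conclusions of their Theorem 1, consistency and asymptotic optimality, for the rate function (1). They do so without (F1), (F2), or overlap. The finite-budget bounds, the convergence rate, and part (c) have no counterpart in that theorem. By Theorem 3 below, $o(T)$ in part (c) cannot be replaced by any positive multiple of $T$, at any $F\in\mathcal S$, for any 1-efficient procedure.

### 3.2 The Attainable Guarantees

With a constant floor $\eta$, Theorem 1(a) gives efficiency at least $1-(k-1)\eta$ in the limit, and exponent at least $\eta\rho^*$. No procedure offers a better exchange.

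**Theorem 2** (Exact frontier) *Let $r,c\in[0,1]$. There is an $r$-efficient procedure with $e(F)\ge c\rho^*(F)$ for all $F\in\mathcal S$ if and only if*
$$\max(r,c)+(k-1)c\le1.\tag{4}$$
*Every such pair is attained by Algorithm 1, with $\eta_t\equiv c$ if $c>0$ and with the floors of Theorem 1(b) if $c=0$.*

The converse uses a configuration in which the efficiency guarantee claims nearly a share $r$ of the budget for the best system. Each system, including the best, can also be perturbed so that the answer changes and that system alone determines $\rho^*$. Guarding against this perturbation claims nearly a share $c$ for it.

### 3.3 The Best Exponent at a Given Configuration

Theorem 2 concerns the worst case. To describe the loss at an individual $F\in\mathcal S$, define
$$J(F)=\min\Big\{I_1(\xi_2),\ \min_{j\ne1}I_j(\xi_1)\Big\}\in(0,\infty),$$
$$U_r(F)=\min_{j\ne1}\ \min_{x\in[\xi_2,\xi_1]}\big\{r\min(I_1(x),I_j(x))+(1-r)\max(I_1(x),I_j(x))\big\}.$$
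Thus $J(F)$ is the least cost of changing the answer by moving the quantile of a single system.

**Theorem 3** (Price of efficiency at each configuration) *Let $F\in\mathcal S$.*

*(a) Every $r$-efficient procedure satisfies $\bar e(F)\le U_r(F)\le(1-r)J(F)$.*

*(b) The constant is sharp: $\lim_{r\uparrow1}e_r^*(F)/(1-r)=J(F)$.*

Part (b) uses a procedure tailored to $F$. Its role is to show that the bound cannot be improved. It samples the most discriminating system, as in Chernoff (1959), and ends with the multinomial test of Hoeffding (1965). Given a finite partition $\mathcal P$ of $\mathbb R$ into intervals, let
$$K_i(Q)=\sum_{A\in\mathcal P}Q_i(A)\log\frac{Q_i(A)}{F_i(A)}\in[0,\infty].$$

---
**Algorithm 2** (Parameters $F,r,\theta,\mathcal P$)

1. Run Algorithm 1 for $\lceil rT\rceil$ stages with floors as in Theorem 1(b). Let $\hat b$ have the largest sample quantile.
2. Give all remaining samples to one system that maximizes $K_i(\hat F_{\lceil rT\rceil})$.
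3. Select $\hat b$ if $\sum_iN_{iT}K_i(\hat F_T)\ge(1-r)\theta T$. Otherwise select system 1, the best system of $F$.

---

With two systems, no tailoring is needed.

**Theorem 4** (Existence of a uniformly best procedure) *Let $1/2\le r<1$.*

*(a) If $k=2$, Algorithm 1 with $\eta_t\equiv1-r$ is $r$-efficient, and at every $F\in\mathcal S$ it satisfies*
$$e(F)=\bar e(F)=e_r^*(F)=\min\{\rho(r,1-r),\ \rho(1-r,r)\}.$$

*(b) If $k\ge3$, no $r$-efficient procedure has $e(F)=e_r^*(F)$ for all $F\in\mathcal S$.*

**Example 1** (Two close normal systems) Take two normal systems with a common fixed variance and gap $\delta\to0$. Let $f$ be their density at the quantile. Quadratic expansion of $I_1$ and $I_2$ gives, uniformly on $\Delta$,
$$\rho(\alpha)=(1+o(1))\,\frac{\alpha_1\alpha_2f^2\delta^2}{2p(1-p)}.$$
Hence $e_r^*/\rho^*\to4r(1-r)$ for $1/2\le r<1$. A guarantee of 90% efficiency on $\mathcal S$ leaves exactly 36% of the best static exponent in this limit.

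**Remark 2** (Scope of the converses) The converses use the guarantee on all of $\mathcal S$, which places no uniform bound on ratios of densities. A better tradeoff may be possible when the guarantee is required only on a smaller class.

## 4 COMPARISON WITH BENCHMARK POLICIES

The comparison is analytical. Each entry holds at every $F\in\mathcal S$.

| Policy | Limiting efficiency | Probability of false selection |
|---|---|---|
| Equal allocation | at least $1/k$ | exponent $\Gamma/k$ |
| Plug-in policy of SBZ | $1$, by their Theorem 1 | exponent $0$, by Theorem 3(a) |
| Algorithm 1, floors of Theorem 1(c) | $1$, with loss $O(T^{-1/2})$ | eventually at most $e^{-a_T}$ |
| Algorithm 1, constant floor $\eta$ | at least $1-(k-1)\eta$ | exponent at least $\eta\Gamma$ |

Equal allocation sits at the endpoint $(r,c)=(1/k,1/k)$ of the frontier (4), and the asymptotically optimal policies sit at $(1,0)$. Constant floors attain the segment between them.

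## APPENDIX: PROOFS

### A.1 Proof of Proposition 1

Fix $j\ne1$ and assume $n_1,n_j\le T$, since otherwise the event is empty. Let $Y$ be the smallest sample quantile of the first $m$ observations of stream 1, over $n_1\le m\le T$. Let $Z$ be the largest such quantile for stream $j$, over $n_j\le m\le T$.

Suppose $u=F_1(x)\in(0,p)$, and let $S_m$ count the first $m$ observations of stream 1 that are at most $x$. The mean-one martingale
$$(p/u)^{S_m}\big((1-p)/(1-u)\big)^{m-S_m}$$
is at least $e^{md(u)}$ when $S_m\ge pm$. The maximal inequality gives
$$\mathsf P(Y\le x)\le e^{-n_1d_-(F_1(x))},$$
and this bound is trivial for other values of $u$. Symmetrically, $\mathsf P(Z>x)\le e^{-n_jd_+(F_j(x))}$.

Let $g=G_{1j}(n;F)$ and let $\Phi$ be the distribution function of $Y$. Then $\Phi(x)\mathsf P(Z>x)\le e^{-g}$ for all $x$. The variables $Y$ and $Z$ are independent, and $\Phi(Y)$ stochastically dominates a uniform variable. Therefore
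$$\mathsf P(Z>Y)\le\mathsf E\min\{1,e^{-g}/\Phi(Y)\}\le\int_0^1\min\{1,e^{-g}/v\}\,dv=\psi(g).$$
A union bound over $j$ proves the first claim.

For a static policy, $\mathsf P(\mathrm{FS}_T)\ge\mathsf P(\hat F_{1T}(x)\ge p)\,\mathsf P(\hat F_{jT}(x)<p)$ for every $x$ and $j\ne1$. Cramér's theorem for Bernoulli variables gives the matching lower bound. ∎

### A.2 Proof of Theorem 1

**Lemma 1** (Stability) *Let $F$ be as in Theorem 1, let $F'$ be any configuration, and put $D=\max_j\|F_j'-F_j\|_\infty$. For $0<a\le1/k$ and $\alpha\in\Delta_a$,*
$$\Big|\sqrt{\min\{\rho^*,\rho(\alpha;F')\}}-\sqrt{\rho(\alpha;F)}\Big|\le L(\rho^*/a)\,D.\tag{5}$$
*Consequently, any maximizer $w$ of $\rho(\cdot;F')$ over $\Delta_a$ satisfies*
$$\rho(w;F)\ge\sup_{\Delta_a}\rho(\cdot;F)-4\sqrt{\rho^*}\,L(\rho^*/a)\,D.\tag{6}$$

*Proof.* Let $M=\rho^*/a$. We have $d'(u)=(u-p)/(u(1-u))$ and, by Pinsker's inequality, $d(u)\ge2(u-p)^2$. Thus for $u\ne p$,
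$$\big|(\sqrt d)'(u)\big|\le\frac1{2\sqrt2\,u(1-u)}.$$
The binary entropy of $p$ is at most $p_*\log(e/p_*)$. So $d(u)\le M$ implies
$$p_*\log\frac1{u(1-u)}\le M+p_*\log\frac e{p_*}.$$
Since $e<2\sqrt2$, the functions $\sqrt{\min(d_\pm,M)}$ are $L(M)$-Lipschitz on $[0,1]$.

For $\alpha\in\Delta_a$, truncating $d_\pm$ at $M$ does not change $\min\{\rho^*,\alpha_id_-+\alpha_jd_+\}$. The square root of the truncated sum is a weighted Euclidean norm. Replacing $F$ by $F'$ changes it by at most $L(M)D\sqrt{\alpha_i+\alpha_j}\le L(M)D$. Infima, minima, and maxima preserve this bound, which proves (5).

Applying (5) twice gives $\sqrt{\rho(w;F)}\ge\sup_{\Delta_a}\sqrt{\rho(\cdot;F)}-2L(M)D$. Both square roots are at most $\sqrt{\rho^*}$, so (6) follows. ∎

We need three more facts.

*Cost of the floor.* For $\alpha\in\Delta$, the vector with coordinates $\eta+(1-k\eta)\alpha_j$ lies in $\Delta_\eta$ and dominates $(1-(k-1)\eta)\alpha$. Hence
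$$\sup_{\Delta_\eta}\rho\ge(1-(k-1)\eta)\rho^*.\tag{7}$$

*Tracking.* Let $W_t=\sum_{s\le t}w_s$. The numbers $W_{jt}-N_{j,t-1}$ sum to one, so the sampled system has a positive value. By induction, $N_{jt}-W_{jt}\le1$ for all $j$. These differences sum to zero, so
$$N_{jt}\ge W_{jt}-k\ge\eta_tt-k.\tag{8}$$
In particular, $N_T\ge(1-k/(\eta_TT))W_T$ coordinatewise. When $\eta_TT>k$, superadditivity gives
$$\mathscr R_T\ge\frac1T\sum_{t\le T}\frac{\rho(w_t)}{\rho^*}-\frac k{\eta_TT}.\tag{9}$$

*Concentration.* Let $\epsilon_{jm}$ be the sup-norm error of the empirical distribution function of the first $m$ observations of stream $j$. The Dvoretzky–Kiefer–Wolfowitz inequality states that $\mathsf P(\epsilon_{jm}>u)\le2e^{-2mu^2}$ (Massart 1990). It implies $\mathsf Ee^{m\epsilon_{jm}^2}\le3$.

By exchangeability and convexity, $(\epsilon_{jm})_m$ is a reverse submartingale. For $D(n)=\max_j\sup_{m\ge n}\epsilon_{jm}$, Doob's inequality and integration of the tail give
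$$\mathsf P(D(n)>u)\le3ke^{-nu^2},\qquad \mathsf ED(n)\le\sqrt{\log(9k)/n}.\tag{10}$$
Write $D_\tau=\max_j\|\hat F_{j\tau}-F_j\|_\infty$.

**Part (a).** Inequality (8) and Proposition 1 give the bound on the counts and (2).

For (3), take $4k/\eta_T\le t\le T$. The target $w_t$ was computed at a stage $\tau\ge t/2$. By (8), all counts at that stage were at least $\eta_Tt/4$, so $D_\tau\le D(\eta_Tt/4)$. Now (6) with $a=\eta_\tau$, together with (7) and (10), gives
$$\frac{\mathsf E\rho(w_t)}{\rho^*}\ge1-(k-1)\eta_{\lceil t/2\rceil}-8L(\rho^*/\eta_T)\sqrt{\frac{\log(9k)}{\eta_Tt\rho^*}}.$$
Each earlier stage loses at most one. Substituting in (9) and using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ proves (3).

**Part (b).** The assumptions give $\bar\eta_T\to0$, $1/\eta_T=o(\log T)$, and $L(\rho^*/\eta_T)=T^{o(1)}$. So (3) yields $\mathsf E(\mathscr R_T)\to1$.

Now let $F$ be overlapping. Choose $x_-<\xi_k$ and $x_+=\xi_1$ with $0<F_i(x_-)<p\le F_i(x_+)<1$ for all $i$. Evaluating (1) at these two points gives a constant $C$ such that
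$$\rho(\alpha;F')\le C\min_i\alpha_i+o(1)\quad\text{as }D\to0,$$
uniformly on $\Delta$, with no error term when $F'=F$.

Put $a=\rho^*/(4C)$. Then $a\le1/k$ and $\sup_{\Delta_a}\rho=\rho^*$. By the last display and (5), there is $D_0>0$ with the following property: if $D\le D_0$, then $\rho(\cdot;F')$ is below $\rho^*/2$ outside $\Delta_a$ and above $\rho^*/2$ somewhere in $\Delta_a$. So whenever $\eta_\tau\le a$ and $D_\tau\le D_0$, the target computed at stage $\tau$ is a maximizer over $\Delta_a$.

Let $\tau$ be a large power of two. By (8) and (10), the event $\{D_{\tau/2}\le D_0,\ D_\tau\le D_0\}$ fails with probability $O(1/\tau)$. On this event, the targets of stages $\tau/2+1,\dots,\tau$ lie in $\Delta_a$, so $N_{j\tau}\ge a\tau/2-k\ge a\tau/4$. On the same event, (6) gives
$$\rho^*-\rho(w_{\tau+1})\le4\sqrt{\rho^*}\,L(\rho^*/a)\,D(a\tau/4).$$
Hence $\rho^*-\mathsf E\rho(w_t)=O(t^{-1/2})$ by (10), and (9) completes the proof.

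**Part (c).** Take
$$\eta_t=\min\Big\{\frac1k,\ \max\Big\{\frac1{\sqrt{\log(t+1)}},\ \sup_{s\ge t}\sqrt{a_s/s}\Big\}\Big\}.$$
These floors satisfy the conditions of (b). For large $T$ we have $a_T\le\eta_T^2T=o(\eta_TT)$, so (2) gives the claim. ∎

### A.3 Tools for the Converses

Let $Q,F\in\mathcal S$ have mutually absolutely continuous components with finite divergences. Lemma 1 of Kaufmann et al. (2016) states that
$$\sum_i\mathsf E_Q(N_{iT})\,\mathrm{KL}(Q_i,F_i)\ge\mathrm{kl}(\mathsf P_Q(A),\mathsf P_F(A))$$
for every event $A$ determined by the run.

Suppose the best systems of $Q$ and $F$ differ and $\mathsf P_Q(\mathrm{FS}_T)\to0$. Let $A$ be the event that the best system of $Q$ is selected. Since $\mathrm{kl}(u,v)\ge u\log(1/v)-\log2$, we obtain the bound used by Degenne (2023) and Li and Wan (2026):
$$-\frac1T\log\mathsf P_F(\mathrm{FS}_T)\le\sum_i\mathsf E_Q(\alpha_{iT})\,\mathrm{KL}(Q_i,F_i)+o(1).\tag{11}$$

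**Lemma 2** (Separating point) *If $0<Q_b(z)<p<Q_i(z)<1$ for all $i\ne b$, then $b$ is uniquely best under $Q$ and*
$$\rho^*(Q)\ge\Big(\sum_{i=1}^k\frac1{d(Q_i(z))}\Big)^{-1}.$$

*Proof.* Only the quantile of $b$ exceeds $z$. Considering $x\le z$ and $x\ge z$ in (1) gives
$$G_{bi}(\alpha;Q)\ge\min\{\alpha_bd(Q_b(z)),\ \alpha_id(Q_i(z))\}.$$
Take $\alpha_i$ proportional to $1/d(Q_i(z))$. ∎

We will also use $\mathrm{kl}(u,v)\sim(u-v)^2/(2p(1-p))$ as $u,v\to p$. In particular, if one deviation $|Q_m(z)-p|$ in Lemma 2 is negligible relative to all the others, then $\rho^*(Q)\ge(1-o(1))\,d(Q_m(z))$.

**Lemma 3** (Smooth reweighting) *Let $P$ be a distribution on an open interval $H$ with a positive $C^1$ density. Cut $H$ into finitely many intervals of masses $m_\ell>0$, and let $q_\ell>0$ sum to one. Let $P^\circ$ be obtained by rescaling $P$ to mass $q_\ell$ on each interval. There are distributions $P^n$ with positive $C^1$ densities on $H$ and interval masses exactly $q_\ell$, such that $P^n\to P^\circ$ in total variation and*
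$$\mathrm{KL}(P^n,P)\to\sum_\ell q_\ell\log\frac{q_\ell}{m_\ell},\qquad\mathrm{KL}(P,P^n)\to\sum_\ell m_\ell\log\frac{m_\ell}{q_\ell}.$$

*Proof.* Take smooth functions $0\le\chi^n_\ell\le1$, compactly supported inside interval $\ell$ and increasing to one on its interior. Set
$$\frac{dP^n}{dP}=1+\sum_\ell\frac{q_\ell-m_\ell}{\int\chi^n_\ell\,dP}\,\chi^n_\ell.$$
The interval masses are then $q_\ell$. The coefficients tend to $q_\ell/m_\ell-1>-1$, so for large $n$ this ratio is uniformly bounded above and away from zero. Bounded convergence gives the limits. ∎

Below, "reweighting" means applying Lemma 3 with $n$ large relative to a small parameter $\mu$. We take $n$ so large that the divergences are within a factor $1+\mu$ of their limits and the quantile is within $\mu$ of that of $P^\circ$. We always let $T\to\infty$ first and $\mu\to0$ second.

### A.4 Proof of Theorem 2

Sufficiency follows from Theorem 1, because (4) implies $c\le1/k$ and $r\le1-(k-1)c$.

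For necessity we compare one configuration with $k$ single-system perturbations. Degenne (2023) uses this pattern for means, and Goldberger (2026) uses a related one with widely separated scales.

Put $s_\ell=\mu^{2(k-\ell)+1}$ for $0\le\ell\le k$, so that $s_{\ell-1}=\mu^2s_\ell$. Prescribe the values of $Q_i(z)-p$ as follows.

- At $z=0$: $-(1+\mu)s_0$ for $i=1$, $-s_1$ for $i=2$, and $s_1/2$ for $i\ge3$.
- At $z=1$: $-s_0$ for $i=1$, and $s_1$ for $i\ne1$.
- At $z=\ell\in\{2,\dots,k\}$: $2s_{\ell-1}$ for $i=\ell$, and $s_\ell$ for $i\ne\ell$.

For small $\mu$, the values $Q_i(z)$ lie in $(0,1)$ and increase strictly in $z$. Reweighting normal distributions therefore realizes them with some $Q\in\mathcal S$.

Fix a procedure with both guarantees, and take a subsequence of budgets along which $\mathsf E_Q(\alpha_T)\to\omega\in\Delta$.

*The efficiency guarantee.* Lemma 2 at $z=1$ shows that system 1 is best under $Q$ and that $\rho^*(Q)\ge(1-o(1))d(p-s_0)$. Evaluating $G_{12}$ at $x=0$ gives $\rho(\alpha;Q)\le\alpha_1d(p-(1+\mu)s_0)$. Hence $\mathscr R_T\le(1+o(1))\alpha_{1T}$ under $Q$, and
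$$\omega_1\ge r-o(1).$$

*The exponent guarantee.* Define $F^j\in\mathcal S$ by reweighting only system $j$ of $Q$, on two half-lines, so that
$$F^1_1(0)=p+\mu s_1,\qquad F^j_j(j)=p-\mu s_j\quad(j\ge2).$$
Apply Lemma 2 at the cut point. The best system of $F^1$ is 2, and that of $F^j$ is $j$ for $j\ge2$. In each case it differs from the best system of $Q$.

At the cut point, system $j$ deviates from $p$ by $\mu s_j$ under $F^j$ and by $O(\mu^2s_j)$ under $Q$. Every other system deviates by at least $s_j/2$. Therefore
$$\rho^*(F^j)\ge(1-o(1))\frac{(\mu s_j)^2}{2p(1-p)},\qquad \mathrm{KL}(Q_j,F^j_j)=(1+o(1))\frac{(\mu s_j)^2}{2p(1-p)}.$$
By (11) along the subsequence,
$$c\rho^*(F^j)\le e(F^j)\le\omega_j\,\mathrm{KL}(Q_j,F^j_j).$$
So $\omega_j\ge c-o(1)$ for every $j$, including $j=1$.

Summing the bounds gives $1\ge\max(r,c)+(k-1)c-o(1)$. Let $\mu\to0$. ∎

### A.5 Proof of Theorem 3(a)

Fix $j\ne1$ and $x\in(\xi_2,\xi_1)$. Write $\{m,m'\}=\{1,j\}$ with $I_m(x)\le I_{m'}(x)$. Obtain $Q$ from $F$ by reweighting systems 1 and $j$, with cuts at $x-\mu$ and $x+\mu$ and the following values at these two points.

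| Case | $Q_j-p$ | $Q_1-p$ | $z$ | $z'$ |
|---|---|---|---|---|
| $m=j$ | $(-\mu^2-\mu^3,\ -\mu^2)$ | $(-\mu,\ \mu)$ | $x+\mu$ | $x-\mu$ |
| $m=1$ | $(-\mu,\ \mu)$ | $(\mu^2,\ \mu^2+\mu^3)$ | $x-\mu$ | $x+\mu$ |

Both new quantiles tend to $x$, so $Q$ is overlapping for small $\mu$. The middle interval has $F_i$-mass of exact order $\mu$ and $Q_i$-mass $2\mu$ or $\mu^3$. Its contribution to the divergence therefore vanishes, and
$$\mathrm{KL}(Q_i,F_i)\to I_i(x),\qquad i\in\{1,j\}.$$

For the unchanged systems, $F_i(z)-p$ stays above a positive constant because $x>\xi_2$. Lemma 2 at $z$ shows that $j$ is uniquely best, so $Q\in\mathcal S$. It also gives $\rho^*(Q)\ge(1-o(1))d(Q_m(z))$.

Evaluating $G_{j1}$ at $z'$ now yields
$$\rho(\alpha;Q)\le\alpha_md(Q_m(z'))\le(1+o(1))\,\alpha_m\rho^*(Q).$$
An $r$-efficient procedure thus has $\liminf_T\mathsf E_Q(\alpha_{mT})\ge r-o(1)$. Using (11), $\alpha_{m'T}\le1-\alpha_{mT}$, and $I_m(x)\le I_{m'}(x)$, and letting $\mu\to0$, we get
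$$\bar e(F)\le rI_m(x)+(1-r)I_{m'}(x).$$

By continuity this extends to $x\in[\xi_2,\xi_1]$, so $\bar e(F)\le U_r(F)$. The choices $(j,x)=(2,\xi_2)$ and $(j,\xi_1)$ give $U_r(F)\le(1-r)J(F)$. ∎

### A.6 Proof of Theorem 3(b)

The key step is the following lemma. If an alternative changes the answer without moving any system far, its own optimal allocation must reveal the change.

**Lemma 4** *Let $F\in\mathcal S$ and $0<\theta<J(F)$. There are a finite partition $\mathcal P$ and $\kappa>0$ with the following property. If $Q\in\mathcal S$ has best system $b\ne1$ and $\max_iK_i(Q)\le\theta$, then every maximizer $\alpha$ of $\rho(\cdot;Q)$ over $\Delta$ satisfies $\sum_i\alpha_iK_i(Q)\ge\kappa$.*

*Proof.* Suppose not. Using the partition with cuts $2^{-n}\mathbb Z\cap[-n,n]$ and $\kappa=1/n$, we obtain counterexamples $Q^n,\alpha^n$, with divergences $K_i^n\le\theta$ and quantiles $\xi_i^n$. Pass to a subsequence on which $b$ is constant and $\alpha^n\to\alpha$. Let $S=\{i:\alpha_i>0\}$, which is nonempty. All statements below are for large $n$.

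*Step 1: neither 1 nor $b$ belongs to $S$.* For each fixed interval $A$ with dyadic or infinite endpoints, the data processing inequality gives
$$\mathrm{kl}(Q_i^n(A),F_i(A))\le K_i^n\le\theta.\tag{12}$$
For $i\in S$ we have $K_i^n\to0$. So $Q_i^n\to F_i$ at dyadic points, hence uniformly, and $\xi_i^n\to\xi_i$.

Since $\theta<J(F)$, there are dyadic points $y_-,y_+$ with $\xi_2<y_-<y_+<\xi_1$, $I_1(y_-)>\theta$, and $I_b(y_+)>\theta$. By (12), $Q_1^n(y_-)<p<Q_b^n(y_+)$. Thus
$$y_-<\xi_1^n<\xi_b^n<y_+.$$
This excludes $1$ and $b$ from $S$. If $k=2$, we already have a contradiction.

*Step 2: choice of constants.* Put $v_n=\rho^*(Q^n)>0$ and $A_n(x)=d_-(Q_b^n(x))$, which is nonincreasing in $x$. For $j\in S$,
$$v_n\le d_+(Q_j^n(y_+))\to I_j(y_+),$$
so $v_n\le V$ for some finite $V$. Choose $q>0$ with $d_-(2q)>kV$.

By (12), $Q_b^n(A)\le(\theta+\log2)/\log(1/F_b(A))$ for fixed short dyadic intervals $A$. Cover a neighborhood of $[y_-,y_+]$ by finitely many such intervals of small $F_b$-mass. This gives $s\in(0,y_--\xi_2)$ such that
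$$Q_b^n(x)-Q_b^n(x-s)\le q\quad\text{for all }x\in[y_-,y_+].\tag{13}$$

For $j\in S$, the function $I_j$ is continuous and strictly increasing on $[\xi_2,\xi_1]$. So we can fix $\lambda\in(0,1)$ with
$$\min_{j\in S}\ \min_{x\in[y_-,y_+]}\{(1-\lambda)I_j(x)-I_j(x-s)\}>0.\tag{14}$$

*Step 3: a better allocation.* Let $\beta_i^n=(1-\lambda)\alpha_i^n+\lambda/k$. We show that $G_{bj}(\beta^n;Q^n)>v_n$ for every $j\ne b$, which contradicts the definition of $v_n$.

If $j\notin S$, both $\alpha_b^n$ and $\alpha_j^n$ are positive and tend to zero. Monotonicity and homogeneity give
$$G_{bj}(\beta^n;Q^n)\ge\frac{\lambda\,v_n}{k\max(\alpha_b^n,\alpha_j^n)}>v_n.$$

Now let $j\in S$, and suppose $G_{bj}(\beta^n;Q^n)\le v_n$ along a subsequence. Let $x_n\le\xi_b^n$ attain the infimum in (1). Then
$$v_n\ge(1-\lambda)v_n+(\lambda/k)A_n(x_n),$$
so $A_n(x_n)\le kv_n$.

On the other hand, $v_n\le G_{b1}(\alpha^n;Q^n)\le\alpha_b^nA_n(y_-)$, so $A_n(y_-)>kv_n$. Hence $x_n\in(y_-,y_+)$.

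The choice of $q$ gives $Q_b^n(x_n)\ge2q$, and then (13) gives $Q_b^n(x_n-s)\ge q$. Evaluating $G_{bj}(\alpha^n;Q^n)$ at $x_n-s$ yields
$$v_n\le\alpha_b^nd_-(q)+\alpha_j^nd_+(Q_j^n(x_n-s))=\alpha_jI_j(x_n-s)+o(1).$$
But we also have
$$v_n\ge G_{bj}(\beta^n;Q^n)\ge(1-\lambda)\alpha_jI_j(x_n)-o(1).$$
Since $\alpha_j>0$, these two bounds contradict (14). ∎

Fix $0<\theta<J(F)$ and take $\mathcal P$ and $\kappa$ from Lemma 4. Let $r<1$ be close enough to one that $r\kappa>(1-r)\theta$. We verify three properties of Algorithm 2.

*Efficiency.* Under any $Q\in\mathcal S$, monotonicity gives $\mathscr R_T\ge r\mathscr R_{\lceil rT\rceil}$. By Theorem 1(b), $\liminf_T\mathsf E_Q(\mathscr R_T)\ge r$.

*Vanishing error.* Under $Q\in\mathcal S$, the system $\hat b$ is best with probability tending to one. This suffices if system 1 is best under $Q$. Otherwise we must show that the threshold in step 3 is reached with probability tending to one.

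All counts diverge by (8). So the empirical divergences in steps 2 and 3 converge to $K_i(Q)$ in $[0,\infty]$. There are two cases.

- If $\max_iK_i(Q)>\theta$, the system chosen in step 2 reaches the threshold alone, with probability tending to one.
- If $\max_iK_i(Q)\le\theta$, consider the proportions from step 1. By Theorem 1(b) and continuity of $\rho$, they approach the set of maximizers of $\rho(\cdot;Q)$ in probability. By Lemma 4, the test statistic is at least $(r\kappa-o_{\mathsf P}(1))T$, and $r\kappa>(1-r)\theta$.

*Exponent at $F$.* An error under $F$ requires the threshold to be reached. Fix sample sizes $n_i$ and cell counts for each system, and let $K_i$ be the resulting empirical divergences. The probability that the first $n_i$ observations of each stream have these cell counts is at most $\exp(-\sum_in_iK_i)$ (Dembo and Zeitouni 1998, Lemma 2.1.9). There are at most $(T+1)^{k|\mathcal P|}$ arrays of counts, so
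$$\mathsf P_F(\mathrm{FS}_T)\le(T+1)^{k|\mathcal P|}e^{-(1-r)\theta T}.$$

Thus $e_r^*(F)\ge(1-r)\theta$ for all $r<1$ close enough to one. Let $\theta\uparrow J(F)$ and combine with part (a). ∎

### A.7 Proof of Theorem 4

**Part (a).** Let $\eta=1-r$. Theorem 1(a) shows that the policy is $r$-efficient.

Since $W_T/T\in\Delta_\eta$, inequality (8) shows that, for large $T$, every possible value $n$ of $N_T$ has
$$\rho(n)\ge(T-2/\eta)\min_{\Delta_\eta}\rho.$$
Sum Proposition 1 over the at most $T+1$ such values. Together with concavity of $\rho$, this gives
$$e(F)\ge\min_{\Delta_\eta}\rho=\min\{\rho(r,1-r),\ \rho(1-r,r)\}.$$
For $r\ge1/2$ the right side equals $U_r(F)$. Theorem 3(a) gives the reverse inequality for every $r$-efficient procedure.

**Part (b).** Given $F\in\mathcal S$, run Algorithm 1 for $\lceil rT\rceil$ stages with floors as in Theorem 1(b). Divide the remaining budget according to a fixed maximizer of $\rho(\cdot;F)$.

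This procedure is $r$-efficient by Theorem 1(b), monotonicity of $\rho$, and Proposition 1. Proposition 1 also shows that its exponent at $F$ is at least $(1-r)\rho^*(F)$. Hence $e_r^*\ge(1-r)\rho^*$ on all of $\mathcal S$.

A single $r$-efficient procedure attaining $e_r^*$ everywhere would therefore guarantee the pair $(r,c)=(r,1-r)$. For $k\ge3$ and $r<1$, this violates (4). ∎

## REFERENCES

Chernoff, H. 1959. "Sequential Design of Experiments". *Annals of Mathematical Statistics* 30:755–770.

Degenne, R. 2023. "On the Existence of a Complexity in Fixed Budget Bandit Identification". In *Proceedings of the Conference on Learning Theory*. arXiv:2303.09468.

Dembo, A., and O. Zeitouni. 1998. *Large Deviations Techniques and Applications*. 2nd ed. New York: Springer.

Garivier, A., and E. Kaufmann. 2016. "Optimal Best Arm Identification with Fixed Confidence". In *Proceedings of the Conference on Learning Theory*.

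Glynn, P., and S. Juneja. 2004. "A Large Deviations Perspective on Ordinal Optimization". In *Proceedings of the 2004 Winter Simulation Conference*.

Goldberger, M. 2026. "Fundamental Limitations of Fixed-Budget Best-Arm Identification". arXiv:2607.11635.

Hoeffding, W. 1965. "Asymptotically Optimal Tests for Multinomial Distributions". *Annals of Mathematical Statistics* 36:369–401.

Kaufmann, E., O. Cappé, and A. Garivier. 2016. "On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models". *Journal of Machine Learning Research* 17(1):1–42.

Li, Z., and Y. Wan. 2026. "Large Deviations in Ranking and Selection: Limits and Value of Targeting Rate-Optimal Sample Allocations". arXiv:2611.41669.

Massart, P. 1990. "The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality". *Annals of Probability* 18:1269–1283.

Pasupathy, R., R. Szechtman, and E. Yücesan. 2010. "Selecting Small Quantiles". In *Proceedings of the 2010 Winter Simulation Conference*, 2762–2770.

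Peng, Y., C.-H. Chen, M. C. Fu, J.-Q. Hu, and I. O. Ryzhov. 2021. "Efficient Sampling Allocation Procedures for Optimal Quantile Selection". *INFORMS Journal on Computing* 33.

Qin, C. 2022. "Open Problem: Optimal Best Arm Identification with Fixed Budget". In *Proceedings of the Conference on Learning Theory*.

Shin, D., M. Broadie, and A. Zeevi. 2016. "Tractable Sampling Strategies for Quantile-Based Ordinal Optimization". In *Proceedings of the 2016 Winter Simulation Conference*.

Shin, D., M. Broadie, and A. Zeevi. 2022. "Practical Nonparametric Sampling Strategies for Quantile-Based Ordinal Optimization". *INFORMS Journal on Computing* 34. doi:10.1287/ijoc.2021.1071.

Wang, P.-A., K. Ariu, and A. Proutiere. 2024. "On Universally Optimal Algorithms for A/B Testing". In *Proceedings of the International Conference on Machine Learning*.

Wu, D., and E. Zhou. 2018. "Analyzing and Provably Improving Fixed Budget Ranking and Selection Algorithms". arXiv:1811.12183.

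Zhang, M., and C. S. Ong. 2021. "Quantile Bandits for Best Arms Identification". In *Proceedings of the International Conference on Machine Learning*. arXiv:2010.11568.
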